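# The Least Possible Bias in Post-Bandit Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** UCB with bonus $f/\sqrt n$ biases the $Z$-statistic of an arm by order $1/f$. We ask whether another bandit algorithm can be less biased at the same regret. On fixed Gaussian instances, UCB is optimal among all algorithms, including the constant, when $f=o(T^{1/3})$. Among optimistic two-armed algorithms, its fluid allocation is an exact lower bound at every gap and horizon. In the minimax sense, however, UCB is quadratically suboptimal. With $K$ arms and worst-case regret $R$, the least worst-case bias has order $KT/R^2$ up to a factor $\log K$, against $\sqrt{KT}/R$ for UCB. This frontier ends in a jump: at regret of order $T^{2/3}$, the least bias drops from order $T^{-1/3}$ to exactly zero.

## 1 Introduction

Data collected by a bandit algorithm are often analyzed with tools built for fixed samples. The simplest is the $Z$-statistic. It has mean zero when the sample size is fixed, but usually not when the sample size responds to the rewards.

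Wang, Chen and Lu (2026) computed this bias for UCB with bonus $f_t/\sqrt n$. On a fixed unit-variance instance with optimal set $\mathcal O$, their Theorem 2 gives

$$
f_T\,\mathbb E[Z_a]\longrightarrow-\Big(1-\frac{\mathbf 1\{a\in\mathcal O\}}{|\mathcal O|}\Big).\tag{1}
$$

The regret has order $f_T^2$, so within this family lower bias costs higher regret.

Summed over the $K$ arms, the right side of (1) equals $-(K-1)$ on every instance. Ties move bias between arms and leave the total unchanged. In decision theory, constant risk often signals an extremal procedure, which suggests the following questions.

*Is UCB the least biased algorithm for its regret? Does the trade-off between regret and bias continue all the way to linear regret?*

We answer both without assuming stability or an index form.

### 1.1 Contributions

*Exact optimality of UCB.* Theorem 1 is a Lai–Robbins-type bound in which the inverse squared bias replaces $2\log T$. UCB attains it. Theorem 2 covers two-armed optimistic algorithms, meaning those that sample an arm more when its mean is higher. A cap on their total bias forces at least the fluid allocation of UCB, with no error term.

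*The frontier over all algorithms.* Our main result, Theorem 3, determines the least worst-case bias at worst-case regret $R$. For fixed $K$, the orders are as follows.

| Algorithms | Range of $R$ | Least bias |
|---|---|---|
| Optimistic | $C\sqrt{T\log T}\le R=o(T)$ | $\sqrt T/R$, attained by UCB |
| All | $C\sqrt T\le R\le cT^{2/3}$ | $T/R^2$ |
| All | $R\ge CT^{2/3}$ | $0$ |

*A design that cancels bias.* The bias of arm $a$ is the derivative of $\mathbb E[N_a^{-1/2}]$ in its mean, where $N_a$ is its pull count. Our algorithm holds this expectation steady by occasionally abandoning an arm that looks good.

### 1.2 Other related work

Nie et al. (2018) and Shin et al. (2019) determine the sign of the sample-mean bias under optimistic sampling. Chen and Lu (2025) derive its size heuristically for two-armed UCB, and Wang et al. (2026) prove (1). We know of no earlier lower bound on the bias in terms of regret that covers all algorithms.

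Other trade-offs weigh regret against estimation error (Simchi-Levi and Wang 2023) or the variability of pull counts (Chen and Lu 2026). The latter paper is closest in method, since it tracks how expected counts change with the gap.

The derivative identity in Lemma 2 is classical in sequential analysis (see Whitehead 1986). Our algorithm combines phased elimination (Auer and Ortner 2010) with randomly truncated telescoping sums (McLeish 2011, Rhee and Glynn 2015). Choosing a sampling design to make a given estimator unbiased is an old idea in surveys (Lahiri 1951). Hadad et al. (2021), among others, instead modify the estimator.

### 1.3 Notation

Limits are taken as $T\to\infty$, $x_+=\max\{x,0\}$, and $e_a$ is the $a$th unit vector. The letters $c,C$ denote positive constants that may change between lines. They are universal in Theorem 3 and its proof.

## 2 The MAB model

There are $K\ge2$ arms and a known horizon $T\ge K$. The *reward table* consists of independent variables $X_{a,k}\sim\mathcal N(\mu_a,1)$, and the $k$th pull of arm $a$ reveals $X_{a,k}$. Let $\Delta_a=\max_b\mu_b-\mu_a$. Instances range over the convex set $\Theta=\{\mu\in\mathbb R^K:\max_a\Delta_a<1\}$.

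An algorithm may randomize and must pull each arm at least once. Let $N_a$ be the final count of arm $a$, and $\bar X_a(k)$ the mean of its first $k$ rewards. Put

$$
S_a(k)=k\{\bar X_a(k)-\mu_a\},\qquad Z_a=\frac{S_a(N_a)}{\sqrt{N_a}},\qquad \mathrm{Reg}(\mu)=\sum_a\Delta_a\mathbb E_\mu N_a .
$$

The worst-case bias and regret are

$$
\mathcal B=\sup_{\mu\in\Theta}\max_a|\mathbb E_\mu Z_a|,\qquad \mathcal R=\sup_{\mu\in\Theta}\mathrm{Reg}(\mu).
$$

**Definition 1.** An algorithm is *optimistic* if each $N_a$ is stochastically nondecreasing in $\mu_a$.

This is weaker than the pathwise condition of Shin et al. (2019), whose examples include UCB, $\epsilon$-greedy and Gaussian Thompson sampling.

## 3 The UCB benchmark

We use the horizon-tuned index $\bar X_a(n)+f/\sqrt n$, with $f=f_T$. Its fluid allocation $(n_a)$ solves

$$
\mu_a+f/\sqrt{n_a}=\lambda\quad\text{for all }a,\qquad\sum_an_a=T.\tag{2}
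$$

**Assumption 1.** $K$ is fixed, $f=o(\sqrt T)$, and $\liminf f^2/\log T>2$.

To compare UCB with our lower bounds, we need (1) uniformly over instances. Appendix A obtains this by adapting the argument of Wang et al. (2026).

**Proposition 1.** *UCB is optimistic. Under Assumption 1, uniformly on $\Theta$,*

$$
\mathbb EN_a=(1+o(1))n_a,\qquad f\,\mathbb EZ_a=-(1-\pi_a)+o(1),\qquad \pi_a=\frac{n_a^{3/2}}{\sum_bn_b^{3/2}}.
$$

Thus UCB has $\mathcal B\sim1/f$, and its total bias is $-(K-1+o(1))/f$ throughout $\Theta$. On a fixed instance, $\mathbb EN_a\sim f^2/\Delta_a^2$ for each suboptimal arm. Since $\Delta_an_a\le f\sqrt{n_a}$, it also has $\mathcal R\le(1+o(1))f\sqrt{KT}$.

## 4 Main Results

### 4.1 Fixed instances

**Theorem 1.** *Fix $K$, and let $f\to\infty$ with $f=o(\sqrt T)$. Consider algorithms with $\mathcal B\le(1+o(1))/f$. Suppose that either*

1. *$\mathrm{Reg}(\mu)=o(T/f)$ for every $\mu\in\Theta$, or*
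2. *the algorithms are optimistic and $\mathrm{Reg}(\mu)=o(T)$ for every $\mu\in\Theta$.*

*Then, for every $\mu\in\Theta$ and every suboptimal arm,*

$$
\liminf\ \mathbb E_\mu N_a/f^2\ \ge\ 1/\Delta_a^2 .
$$

In particular, every algorithm with logarithmic regret has $\mathcal B=\Omega(1/\sqrt{\log T})$. Every algorithm attaining the bound of Lai and Robbins (1985) has $\mathcal B\ge(1-o(1))/\sqrt{2\log T}$.

### 4.2 Optimistic algorithms

For two arms with gap $\Delta$, let $n(\Delta)$ be the fluid count of the worse arm in (2). For a given algorithm, let $\bar N(\Delta)$ be the supremum of the worse arm's expected count over instances with gap $\Delta$.

**Theorem 2.** *Let $K=2$, $T\ge2$ and $f>0$. If an optimistic algorithm satisfies $|\mathbb EZ_1+\mathbb EZ_2|\le1/f$ on $\Theta$, then*

$$
\bar N(\Delta)\ge n(\Delta)\qquad\text{for every }\Delta\in(0,1).
$$

*Moreover, consider a sequence of such problems in which the algorithms are invariant under a common shift of all rewards and $\Delta\sqrt T/f$ is bounded away from zero. If $\bar N(\Delta)/n(\Delta)\to1$, then the worse arm's count divided by $n(\Delta)$ tends to $1$ in probability.*

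By Proposition 1, UCB asymptotically attains this bound at all gaps simultaneously. The second statement shows that attaining it forces stability, with the same fluid limit as UCB.

Maximizing $\Delta\,n(\Delta)$ gives a sharp constant. For $f\le\sqrt T/2$, the algorithms in Theorem 2 satisfy

$$
\mathcal R\ge c^*f\sqrt T,\qquad c^*=\max_{0<p<1/2}\Big(\sqrt p-\frac p{\sqrt{1-p}}\Big)\approx0.2257 .
$$

With more arms, UCB still has the optimal order among optimistic algorithms.

**Proposition 2.** *An optimistic algorithm with $\mathcal R\le R\le T/100$ has $\mathcal B\ge\sqrt{KT}/(50R)$.*

### 4.3 The frontier over all algorithms

Let $\mathcal B^*(R)$ be the infimum of $\mathcal B$ over all algorithms with $\mathcal R\le R$. Put $\kappa=\lceil\log(2K)\rceil$.

**Theorem 3.** *There is a universal constant $C$ such that the following hold for all $T\ge K\ge2$.*

1. *If $\sqrt{KT}\le R\le(KT^2)^{1/3}/10$, then $\mathcal B^*(R)\ge KT/(400R^2)$.*
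2. *If $R\ge C\sqrt{\kappa KT}$, then $\mathcal B^*(R)\le C\kappa KT/R^2$.*
3. *If $R\ge C(\kappa KT^2)^{1/3}$, then some algorithm with $\mathcal R\le R$ has $\mathbb E_\mu Z_a=0$ for every arm and instance.*

For example, with $K$ fixed and worst-case regret of order $\sqrt{T\log T}$, the least bias has order $1/\log T$, the square of UCB's. Theorems 1 and 3 also locate the point at which UCB stops being optimal on fixed instances.

**Corollary 1.** *Let Assumption 1 hold, and fix an instance with a suboptimal arm.*

1. *Suppose $f=o(T^{1/3})$. Any algorithm with $\mathcal B\le(1+o(1))/f$ and regret $O(f^2)$ on every instance incurs at least $1-o(1)$ times the regret of UCB.*
2. *Suppose $f/T^{1/3}\to\infty$. An algorithm with $\mathcal B=0$, not depending on the instance, incurs $o(1)$ times the regret of UCB.*

*Proof.* In the first case $f^2=o(T/f)$, so Theorem 1 applies. In the second, $T^{2/3}=o(f^2)$, so Theorem 3 applies. ∎

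## 5 An algorithm on the frontier

Each arm carries a target for the expectation of $N_a^{-1/2}$. An arm that looks good should receive more pulls, so its target must fall. The algorithm offsets each fall by a small probability of stopping that arm early.

Put $M=T/(4K)$. Choose integers $0\le\ell_0\le L$ with

$$
M\ge256\,\kappa4^L,\tag{3}
$$

and define

$$
k_\ell=\kappa4^\ell,\qquad\beta_\ell=M^{-1/2}2^{(L-\ell)/2}.
$$

For $0<v\le1$, let $\rho(v)$ be the random integer in $\{\lfloor v^{-2}\rfloor,\lceil v^{-2}\rceil\}$ with $\mathbb E\rho(v)^{-1/2}=v$. The next lemma, proved in Appendix B, meets all targets using exactly $T$ pulls.

**Lemma 1.** *Suppose each arm $a$ has $m_a\ge1$ pulls so far and a target $v_a\in[M^{-1/2},\,1/(4\sqrt{m_a})]$. Let $i\ne j$ have $m_i=m_j=k$. Without using further rewards, one can draw final counts $N_a\ge m_a$ summing to $T$ such that:*

- *$\mathbb EN_a^{-1/2}=v_a$ for every arm;*
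- *$N_a\le2v_a^{-2}$ for every arm except one, called the recipient;*
- *the recipient is $j$ with probability at most $\sqrt k\,v_i$, and is $i$ otherwise.*

**Algorithm.** Initially all arms are live and $b_{a,-1}=\beta_0$. In phase $\ell=0,1,\dots$, do the following.

1. Bring each live arm to $k_\ell$ pulls. Let the leader $i_\ell$ and runner-up $j_\ell$ be the live arms with the two largest sample means, breaking ties by label. For each live arm set
$$z_{a,\ell}=2^\ell\Big\{\bar X_a(k_\ell)-\max_{c\ne a\text{ live}}\bar X_c(k_\ell)\Big\}.$$
2. For each live arm set
$$b_{a,\ell}=\max\big\{M^{-1/2},\ \min\{b_{a,\ell-1},\ \beta_\ell2^{-z_{a,\ell}/2}\}\big\}.$$
Other arms keep their targets. Put $d_{a,\ell}=b_{a,\ell-1}-b_{a,\ell}\ge0$.
3. Keep the leader live. If $\ell<L$, also keep each live arm with $z_{a,\ell}\ge-(L-\ell)$. Call the phase *last* if only the leader is kept.
4. If $\ell\ge\ell_0$, set $p_\ell=1$ in the last phase and $p_\ell=8\sqrt{k_\ell}\max_ad_{a,\ell}$ otherwise. With probability $p_\ell$, finish by Lemma 1 with $(i,j)=(i_\ell,j_\ell)$ and $v_a=b_{a,\ell}+d_{a,\ell}/p_\ell$.
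5. If $\ell<\ell_0$ and the phase is last, finish by giving each $a\ne i_\ell$ the final count $\rho(b_{a,\ell-1})$. The leader is the recipient of all remaining pulls.

These steps are feasible. By the initialization and Steps 2–3, an arm live in phase $\ell$ has $b_{a,\ell-1}\le M^{-1/2}2^{L-\ell+1}$. Hence (3) gives

$$
b_{a,\ell-1}\le1/(8\sqrt{k_\ell}).\tag{4}
$$

It follows that $p_\ell\le1$ and that live arms have $v_a\le1/(4\sqrt{k_\ell})$. For an eliminated arm, apply (4) in the phase of its elimination.

**Proposition 3.** *The algorithm satisfies*

$$
\mathcal R\le CT2^{-L}+C\sqrt{\kappa KT}\,2^{(L-\ell_0)/2},\qquad
\mathcal B\le C\sqrt{\kappa K/T}\;2^{(L+\ell_0)/2}\,\mathbf 1\{\ell_0>0\}.
$$

*Both bounds hold for all $1$-sub-Gaussian rewards with means in $\Theta$. When $\ell_0=0$, the identity $\mathbb EZ_a=0$ holds for all integrable reward distributions.*

## 6 Proof

### 6.1 Proofs of Theorem 1 and Proposition 2

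Write $u_a(\mu)=\mathbb E_\mu N_a^{-1/2}$.

**Lemma 2.** *For every algorithm, $\mathbb E_\mu Z_a=\partial u_a/\partial\mu_a$.*

*Proof.* The likelihood ratio of the observed history under $\mu+xe_a$ against $\mu$ is $\exp\{xS_a(N_a)-x^2N_a/2\}$. Multiply by $N_a^{-1/2}$, take expectations and differentiate at $x=0$. Dominated convergence applies because $1\le N_a\le T$. ∎

**Lemma 3.** *Let $\mu$ and $\mu'=\mu+xe_a$ lie in $\Theta$, with $x>0$. Then*

$$
(\mathbb E_\mu N_a+m)^{-1/2}\le x\mathcal B+\sqrt{2/T}+\frac{\mathbb P_{\mu'}(N_a\le T/2)}{\sqrt{1+m}}.\tag{5}
$$

*This holds with $m=0$ for every algorithm, and with any $m\ge0$ for optimistic algorithms.*

*Proof.* Let $w(n)=(n+m)^{-1/2}$. The function $n^{-1/2}-w(n)$ is nonincreasing, and it vanishes when $m=0$. In either case, Lemma 2 gives

$$
\mathbb E_\mu w(N_a)-\mathbb E_{\mu'}w(N_a)\le u_a(\mu)-u_a(\mu')\le x\mathcal B .
$$

Apply Jensen's inequality to the first expectation, and split the second at $N_a=T/2$. ∎

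If arm $a$ beats every other arm by at least $\delta$ under $\mu'$, then

$$
\mathbb P_{\mu'}(N_a\le T/2)\le\frac{2\,\mathrm{Reg}(\mu')}{T\delta}.\tag{6}
$$

*Proof of Theorem 1.* Take $x=\Delta_a+\delta$, with $\delta>0$ small enough that $\mu'\in\Theta$. Use $m=0$ in the first case and $m=\delta f^2$ in the second. By (6), the right side of (5) is at most $(\Delta_a+\delta+o(1))/f$. Hence $\liminf\mathbb E_\mu N_a/f^2\ge(\Delta_a+\delta)^{-2}-\delta$. Let $\delta\downarrow0$. ∎

*Proof of Proposition 2.* Take $\Delta=32R/T$ and $\mu=(\Delta,0,\dots,0)$. Some arm $a\ge2$ has $\mathbb E_\mu N_a\le m:=T/(32(K-1))$. With $x=2\Delta$, (5) and (6) give

$$
(2m)^{-1/2}\le2\Delta\mathcal B+\big(\tfrac14+\tfrac1{16}\big)m^{-1/2}.
$$

The claim follows because $m^{-1/2}\ge4\sqrt{K/T}$. ∎

### 6.2 Proof of Theorem 2

Let $h(x)=x^{-1/2}-(T-x)^{-1/2}$. This function is decreasing on $(0,T)$ and convex on $(0,T/2]$, and $h(T-x)=-h(x)$. With $n=n(\Delta)$, equation (2) reads $h(n)=\Delta/f$.

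Write $\mu=(s+\delta/2,\,s-\delta/2)$. Lemma 2 gives

$$
-(\mathbb EZ_1+\mathbb EZ_2)=\partial_\delta\,\mathbb Eh(N_2)-\tfrac12\partial_s(u_1+u_2).
$$

Let $s$ be uniform on $[0,H]$. Let $X$ be the count of arm 2 at $\delta=\Delta$, and $Y$ the count of arm 1 at $\delta=-\Delta$. Integrate the identity over $\delta\in[-\Delta,\Delta]$ and average over $s$. Since $0\le u_a\le1$,

$$
\mathbb E[h(X)+h(Y)]\le2h(n)+2/H.\tag{7}
$$

By optimism and $N_1+N_2=T$, the variable $X$ is stochastically smaller than $T-Y$. Couple them so that $X+Y\le T$. Put $V=(X+Y)/2\le T/2$ and $W=|X-Y|/2$.

For $x>W$, let $\psi(x)=(x-W)^{-1/2}+(x+W)^{-1/2}-2x^{-1/2}$. The power series of $-\psi'(x)$ in $W$ has nonnegative terms, the first being $\frac{15}8W^2x^{-7/2}$. Therefore

$$
h(X)+h(Y)-2h(V)=\psi(V)-\psi(T-V)\ge\frac{15}8W^2\int_V^{T-V}x^{-7/2}dx\ge0.\tag{8}
$$

Since $\mathbb EV\le\bar N(\Delta)$, Jensen's inequality and (7)–(8) give

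$$
h(\bar N(\Delta))\le h(\mathbb EV)\le\mathbb Eh(V)\le h(n)+1/H.
$$

Letting $H\to\infty$ proves the first statement.

For shift-invariant algorithms, the term $2/H$ in (7) is absent. As $|h'(n)|\le n^{-3/2}$,

$$
\mathbb E\{h(X)+h(Y)-2h(V)\}+2\,\mathbb E\{h(V)-h(n)-h'(n)(V-n)\}\le2|h'(n)|\,(\bar N(\Delta)-n)=o(n^{-1/2}).
$$

Both integrands are nonnegative. The condition on $\Delta$ gives $n\le(\frac12-c)T$, so $h''\ge cn^{-5/2}$ on a fixed relative neighborhood of $n$. The second term thus forces $V/n\to1$ in probability. By (8), the first then forces $W/n\to0$ in probability. ∎

### 6.3 Proof of the lower bound in Theorem 3

Rare small counts can make $u_a$ large even when arm $a$ is best. We show that their probability cannot rise quickly with $\mu_a$.

Set $\Delta=400R^3/(KT^2)\le0.4$ and $k_*=1/(4\Delta^2)$. Since $R^2\ge KT$,

$$
1<k_*\le\frac{T^2}{640000R^2}\le\frac T2 .
$$

Under $(\Delta,0,\dots,0)$, some arm $a\ge2$ has expected count at most $2R/(K\Delta)=T^2/(200R^2)$. Let $\mathbb P_x$ be the law when this arm's mean is changed to $x$. Write $N=N_a$, $u(x)=\mathbb E_xN^{-1/2}$ and $F_k(x)=\mathbb P_x(N\le k)$ for real $k$. Then

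$$
u(x)=\int_1^\infty F_k(x)\,\frac{dk}{2k^{3/2}} .
$$

*Small counts.* Fix $1<k\le k_*$ and put $y=k^{-1/2}\in[2\Delta,1)$. The function

$$
\varphi(x)=e^{kx^2/2}F_k(x)=\mathbb E_0\big[e^{xS_a(N)+(k-N)x^2/2}\,\mathbf 1\{N\le k\}\big]
$$

is nonnegative and convex. Under $\mathbb P_y$, arm $a$ is best by at least $y/2$, so (6) gives $F_k(y)\le4R/(Ty)$. Hence

$$
F_k(2\Delta)-F_k(0)\le\varphi(2\Delta)-\varphi(0)\le\frac{2\Delta}y\varphi(y)\le\frac{14\Delta kR}T .
$$

The range $k\le k_*$ therefore contributes at most $14\Delta\sqrt{k_*}R/T=7R/T$ to $u(2\Delta)-u(0)$.

*Large counts.* By (6), the range $k>k_*$ contributes to $u(2\Delta)$ at most

$$
\frac{2R}{T\Delta}\,k_*^{-1/2}+\sqrt{2/T}\le\frac{5R}T .
$$

By Jensen's inequality, its contribution to $u(0)$ is

$$
\mathbb E_0\max\{N,k_*\}^{-1/2}\ge(\mathbb E_0N+k_*)^{-1/2}\ge\frac{14R}T .
$$

Combining these bounds with Lemma 2 gives $2\Delta\mathcal B\ge u(0)-u(2\Delta)\ge2R/T$. Thus $\mathcal B\ge KT/(400R^2)$. ∎

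### 6.4 Proofs of Proposition 3 and the upper bounds in Theorem 3

Run Steps 1–3 on the reward table, ignoring early finishes, up to the last phase $\tau\le L$. This defines the live sets, targets and probabilities $p_\ell$ as functions of the table. Put

$$
\xi_\ell=2^\ell\max_{a\le K}|\bar X_a(k_\ell)-\mu_a|,\qquad \xi_{-1}=0,\qquad\eta_\ell=\xi_\ell+2\xi_{\ell-1}.
$$

For $x\ge\sqrt2$, a union bound gives $\mathbb P(\xi_\ell>x)\le2Ke^{-\kappa x^2/2}\le e^{1-x^2/2}$. Each fixed exponential moment of $\xi_\ell$ or $\eta_\ell$ is therefore bounded by a universal constant.

The following pathwise estimate is proved in Appendix B.

**Lemma 4.** *For $\ell\le\tau$, with $i=i_\ell$ and $j=j_\ell$,*

$$
\max_ad_{a,\ell}+b_{i,\ell-1}\{1+2^\ell(\mu_i-\mu_j)_+\}\le C\beta_\ell2^{\eta_\ell}.
$$

**Bias.** Let $\Psi_a$ be the expectation of $N_a^{-1/2}$ given the table. The event $\{N_a=n\}$ is independent of the rewards of arm $a$ beyond the $n$th. Hence

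$$
\mathbb EZ_a=\mathbb E[S_a(T)N_a^{-1/2}]=\mathbb E[S_a(T)\Psi_a].\tag{9}
$$

Condition on the table and on reaching a phase $\ell\in[\ell_0,\tau]$. The expectation of $N_a^{-1/2}$ is then $b_{a,\ell-1}$. This follows by backward induction from $p_\tau=1$, Lemma 1 and

$$
p_\ell v_a+(1-p_\ell)b_{a,\ell}=b_{a,\ell}+d_{a,\ell}=b_{a,\ell-1}.
$$

If $p_\ell=0$, no target changes and the induction step is immediate.

Consequently $\Psi_a=\beta_0-\sum_{\ell<\ell_0}\tilde d_{a,\ell}$, where:

- $\tilde d_{a,\ell}=d_{a,\ell}$ for $\ell<\tau$;
- $\tilde d_{a,\tau}\in[0,b_{a,\tau-1}]$ for the leader in Step 5, whose final count exceeds $M$;
- all other terms are zero.

Each $\tilde d_{a,\ell}$ depends only on the first $k_\ell$ rewards of each arm. By Lemma 4 it is at most $C\beta_\ell2^{\eta_\ell}$. Now (9) and Cauchy–Schwarz give

$$
|\mathbb EZ_a|=\Big|\sum_{\ell<\ell_0}\mathbb E[S_a(k_\ell)\tilde d_{a,\ell}]\Big|\le C\sum_{\ell<\ell_0}\sqrt{k_\ell}\,\beta_\ell\le C\sqrt{\kappa K/T}\;2^{(L+\ell_0)/2}.
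$$

If $\ell_0=0$, then $\Psi_a$ is constant and (9) vanishes for any integrable rewards.

**Regret from elimination.** Suppose the best live arm is eliminated in phase $\ell$. Then $2\xi_\ell\ge L-\ell$, and the leader's mean is lower by at most $2^{1-\ell}\xi_\ell$. So every live set, including the final singleton, contains an arm with gap at most

$$
D=\sum_{\ell=0}^L2^{1-\ell}\xi_\ell\,\mathbf 1\{2\xi_\ell\ge L-\ell\}.
$$

Bounding the indicator by $16^{\xi_\ell}4^{\ell-L}$ gives $\mathbb ED\le C2^{-L}$.

**Regret from arms other than the recipient.** Arms with $\Delta_a\le2D$ cost at most $2TD$ in total. If $\Delta_a>2D$, then $z_{a,\ell}\le-2^{\ell-1}\Delta_a+2\xi_\ell$ while arm $a$ is live. Unless it is the recipient, $N_a\le2b_{a,\tau}^{-2}$. Step 2 then gives

$$
\Delta_aN_a\le2M2^{-L}\Big(1+\sum_{\ell=0}^L2^\ell\Delta_a\,2^{-2^{\ell-1}\Delta_a}\,4^{\xi_\ell}\Big).
$$

The sum $\sum_\ell2^\ell\Delta\,2^{-2^{\ell-1}\Delta}$ is bounded uniformly in $\Delta>0$. Taking expectations and summing over arms gives a total cost of at most $CT2^{-L}$.

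**Regret from the recipient.** The leader in phase $\ell$ has gap at most $D+2^{1-\ell}\xi_\ell$, and at most $D$ if $\ell=\tau$. The probability of finishing in phase $\ell\ge\ell_0$ with recipient $j_\ell$ is at most $p_\ell\sqrt{k_\ell}\,v_{i_\ell}\le\sqrt{k_\ell}\,b_{i_\ell,\ell-1}$. Given the table, the recipient's expected gap is thus at most

$$
D+\sum_{\ell_0\le\ell<\tau}p_\ell2^{1-\ell}\xi_\ell+\sum_{\ell_0\le\ell\le\tau}\sqrt{k_\ell}\,b_{i_\ell,\ell-1}(\mu_{i_\ell}-\mu_{j_\ell})_+ .
$$

By Lemma 4, this is at most $D+C\sqrt\kappa\sum_{\ell=\ell_0}^L\beta_\ell4^{\eta_\ell}$. Its expectation is at most $C2^{-L}+C\sqrt\kappa\,\beta_{\ell_0}$. Multiplying by $T$ completes the proof of Proposition 3. ∎

**Choice of parameters.** If $R\ge T$, a fixed allocation proves parts 2 and 3 of Theorem 3. Otherwise, for $64\sqrt{\kappa KT}\le r\le T$, take

$$
L=\lceil\log_2(T/r)\rceil,\qquad\ell_0=\Big(L-\Big\lceil\log_2\frac{r^2}{\kappa KT}\Big\rceil\Big)_+ .
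$$

Then (3) holds. Proposition 3 gives $\mathcal R\le C_1r$ and $\mathcal B\le C_1\kappa KT/r^2$ for a universal $C_1\ge1$. Moreover, $\ell_0=0$ once $r^3\ge\kappa KT^2$.

Set $r=R/C_1$ and take $C\ge64C_1^3$. Part 2 follows. In part 3, $R<T$ implies $T\ge\kappa K$, so $(\kappa KT^2)^{1/3}\ge\sqrt{\kappa KT}$. Thus $r$ lies in the required range and $\ell_0=0$. ∎

## 7 Concluding Remarks

The regret–bias trade-off found for UCB holds for all algorithms on fixed instances, with the same constant, until regret reaches order $T^{2/3}$. Beyond that point the bias can be removed. Below it, giving up optimism squares the best worst-case bias.

Our results concern the mean of $Z_a$, and zero mean does not make a $Z$-test exactly calibrated. We have not closed the factor $\log K$ in Theorem 3 or found the exact analogue of Theorem 2 for more than two arms. Our algorithm also uses the horizon, and the frontier for anytime algorithms remains open.

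## Appendix A. Proof of Proposition 1

**Optimism.** Compare two runs whose tables differ only by an upward shift of arm $a$. The other arms are pulled in the same relative order in both. Whenever the counts of arm $a$ agree at a given time, all counts agree, and its index is higher in the shifted run. Its count in that run therefore never falls behind.

**Localization.** Constants here may depend on $K$. Let arm 1 be optimal. By (2), $n_1\ge T/K$, and every $n_a\ge f^2/4$ for large $T$.

Put $\gamma=\log f$ and $\varepsilon=\gamma^2/\sqrt f$. Let $\mathcal G$ be the event that, for all $a$ and $k\le T$,

$$
|S_a(k)|\le\gamma\sqrt k,\qquad|S_a(k)-S_a(\lfloor n_a\rfloor)|\le\gamma\sqrt{|k-n_a|+1}.
$$

The Gaussian maximal inequality on dyadic blocks gives $\mathbb P(\mathcal G^c)\le Ce^{-\gamma^2/4}\log T$. This is smaller than every power of $1/f$.

Write $J_a(k)=\bar X_a(k)+f/\sqrt k$. Let $\Lambda$ be the smallest winning index over the run. Then $J_a(k)\ge\Lambda$ for all $k<N_a$, and $J_a(k_a')\le\Lambda$ for some $k_a'\le N_a$. On $\mathcal G$ this gives $\Lambda>\mu_a$ and

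$$
\frac{(f-\gamma)^2}{(\Lambda-\mu_a)^2}\le k_a'\le N_a\le1+\frac{(f+\gamma)^2}{(\Lambda-\mu_a)^2}.
$$

Summing yields $\sum_af^2/(\Lambda-\mu_a)^2=T(1+O(\gamma/f))$. At $\lambda$ the same sum equals $T$. All its terms are decreasing in the level, and the first is at least $T/K$ at $\lambda$. Hence $|\Lambda-\lambda|\le C(\lambda-\mu_1)\gamma/f$. Both $k_a'$ and $N_a$ are therefore $n_a(1+O(\gamma/f))$.

**Expected counts.** It remains to show $\mathbb E[N_a;\mathcal G^c]=o(n_a)$. If $\Delta_a\le f\sqrt{K/T}$, then $n_a\ge T/(4K)$ and this is immediate.

Otherwise $k=\lceil9f^2/\Delta_a^2\rceil\le Cn_a$. The event $N_a>k$ requires either $\bar X_a(k)-\mu_a\ge2\Delta_a/3$, or $S_1(j)\le-f\sqrt j$ for some $j\le T$. The first has probability at most $e^{-2f^2}$. The maximal inequality on geometric blocks of ratio $1+\theta$ bounds the second by $C_\theta e^{-f^2/(2+2\theta)}\log T$. For small $\theta$, Assumption 1 makes both $o(1/T)$. Thus $\mathbb E[N_a;\mathcal G^c]\le k\,\mathbb P(\mathcal G^c)+o(1)=o(n_a)$.

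**Bias.** Put $Y_a=S_a(\lfloor n_a\rfloor)/n_a$. On $\mathcal G$, for $k=n_a(1+O(\gamma/f))$,

$$
J_a(k)=\lambda+Y_a-\frac{f(k-n_a)}{2n_a^{3/2}}+O(\varepsilon/\sqrt{n_a}).
$$

Applying this at $N_a-1$ and at $k_a'\le N_a$ gives

$$
\frac{f(N_a-n_a)}{2n_a^{3/2}}=Y_a-(\Lambda-\lambda)+O(\varepsilon/\sqrt{n_a}).
$$

Multiply by $n_a^{3/2}$ and sum to get $\Lambda-\lambda=\sum_b\pi_bY_b+O(\varepsilon/\sqrt T)$. Hence, on $\mathcal G$,

$$
fS_a(N_a)\big(N_a^{-1/2}-n_a^{-1/2}\big)=-n_aY_a\Big(Y_a-\sum_b\pi_bY_b\Big)+O(\gamma\varepsilon).
$$

By Wald's identity, the left side has mean $f\,\mathbb EZ_a$. The main term on the right has mean $-(1-\pi_a)+o(1)$ and a bounded second moment. Finally,

$$
\mathbb EZ_a^2\le\mathbb E\max_{k\le T}S_a(k)^2/k\le C\log T,\qquad\mathbb ES_a(N_a)^2=\mathbb EN_a\le Cn_a .
$$

Cauchy–Schwarz therefore makes the contributions of $\mathcal G^c$ to both sides $o(1)$. ∎

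## Appendix B. Proofs of Lemmas 1 and 4

*Proof of Lemma 1.* Give each $a\notin\{i,j\}$ the count $\rho(v_a)\le M+1$. Condition on these counts, and let $T'$ be the total left for $i$ and $j$. Then $T'-(M+1)\ge T/2\ge M$. Also $k\le M/16$.

For $0\le q\le\sqrt k\,v_i\le1/4$, set

$$
s(q)=\frac{v_j-q(T'-k)^{-1/2}}{1-q}\in\big[v_j,\tfrac43v_j\big].
$$

With probability $q$, take $(N_i,N_j)=(k,T'-k)$ and call $j$ the recipient. Otherwise take $N_j=\rho(s(q))\ge k$ and $N_i=T'-N_j$, and call $i$ the recipient.

For every $q$, we have $\mathbb EN_j^{-1/2}=v_j$. The expectation $\mathbb EN_i^{-1/2}$ is continuous in $q$. It is at most $M^{-1/2}\le v_i$ at $q=0$, and at least $v_i$ at $q=\sqrt k\,v_i$. Choose the smallest $q$ at which it equals $v_i$. The bounds on the counts hold by construction. ∎

*Proof of Lemma 4.* For $\ell=0$, use $b_{a,-1}=\beta_0$ and $|\mu_i-\mu_j|<1$. Now let $\ell\ge1$, and let $a$ be live in phase $\ell$.

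The previous phase was not last, so its leader and runner-up are both still live. In particular, the best rival of $a$ in phase $\ell-1$ is still live. Comparing with that rival gives

$$
z_{a,\ell}\le2z_{a,\ell-1}+2\eta_\ell.\tag{10}
$$

By Step 2, either $b_{a,\ell-1}=M^{-1/2}$ or

$$
b_{a,\ell-1}\le\beta_\ell\,2^{(1-z_{a,\ell-1})/2}.\tag{11}
$$

If $d_{a,\ell}>0$, then (11) holds and $\beta_\ell2^{-z_{a,\ell}/2}<b_{a,\ell-1}$. Hence $z_{a,\ell}>z_{a,\ell-1}-1$. With (10), this gives $z_{a,\ell-1}>-1-2\eta_\ell$. By (11), $d_{a,\ell}\le b_{a,\ell-1}\le2^{1+\eta_\ell}\beta_\ell$.

For the leader, put $g=2^\ell(\mu_i-\mu_j)_+$. If (11) holds for $i$, then (10) gives

$$
b_{i,\ell-1}\le\beta_\ell\,2^{(1+\eta_\ell)/2-z_{i,\ell}/4}.
$$

Since $z_{i,\ell}\ge0$ and $g\le z_{i,\ell}+2\xi_\ell$, it follows that $b_{i,\ell-1}(1+g)\le C\beta_\ell2^{\eta_\ell}$.

Otherwise $b_{i,\ell-1}=M^{-1/2}=\beta_\ell2^{-(L-\ell)/2}$. Arm $j$ survived phase $\ell-1$ while $i$ was live, so $g\le2(L-\ell+1)+4\xi_{\ell-1}$. The same bound follows. ∎
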